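\documentclass[10pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{bm}

\newcommand\keyword[1]{\textit{\textbf{Keywords---}}\textbf{#1}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\pf}{\par\smallskip\noindent proof.\ }
\newcommand{\epf}{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Indistinguishable Trajectories of VINS and LINS\\ with Features in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find all pairs of trajectories that give the same measurements in the noise-free Vision-aided Inertial Navigation System (VINS) with unknown constant gyroscope and accelerometer biases. The scene must contain either six features with no four coplanar, or six features that lie on no conic in a plane which the camera avoids. The inputs are arbitrary continuous functions, and the two states need not be close. Besides ambiguities of scale, gravity and feature depth, there are exactly two families of pairs. In both, the gyroscope bias is wrong. This gives a necessary and sufficient condition for global observability along a given trajectory. Six generic features determine the gyroscope bias along every motion, while an open set of five-feature scenes does not. For the Lidar-aided Inertial Navigation System (LINS), three non-collinear features determine it along every motion and two do not.
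\end{abstract}

\keyword{Vision-aided inertial navigation, Lidar-aided inertial navigation, global observability, degenerate motion, critical configuration}

\section{INTRODUCTION}

VINS cannot observe global translation or rotation about gravity. Rank tests show that there are no other unobservable directions,$^{[1]}$ and Li proved that two features with different bearings are enough for this in VINS, and one feature in LINS.$^{[2]}$ A rank test says that nearby states can be separated by \emph{some} input. An estimator, however, receives one input, and it may converge to a distant state. It needs to know which states fit the data of the motion actually performed.

Parts of the answer are known. Wu and Roumeliotis$^{[3]}$ and Yang and Huang$^{[4]}$ gave motions along which the linearized system loses rank. Martinelli counted the solutions when the rotation is supplied by the gyroscope, allowing an accelerometer bias.$^{[5]}$ Hernandez, Tsotsos and Soatto bounded the indistinguishable set under drifting biases, for sufficiently exciting motion and for features that are generic with respect to the trajectories.$^{[6]}$ A recent observer estimates both biases locally under a Gramian condition.$^{[7]}$

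The obstacle to a full answer is the gyroscope bias. When it is unknown, the rotation has to come partly from the images, and images have critical configurations. These are classified for projective cameras.$^{[8]}$ They also occur for many calibrated cameras,$^{[9]}$ where the catalog is listed as open.$^{[10]}$ We do not complete that catalog. We show that, for the scenes in the abstract, only two families of ambiguities with a wrong rotation are compatible with an IMU (Theorem 3.2). The complete list of degenerate motions follows (Theorem 3.3), as does the sharp number of features for the gyroscope bias (Corollary 3.1).

The curves in the two families are classical. They are the horopter$^{[11]}$ and the circle of centres in Chasles' rotation theorem for a plane perspectivity. The case of equal gyroscope biases (Theorem 3.1) is elementary and close to [5]. The main proof studies the poles of a complex curve of configurations, an idea used for linkages in the theory of bonds.$^{[12]}$

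\section{SYSTEM MODEL}

The state is $(R,b_g,\dot x,b_a,x\,|\,P_1,\dots,P_N)$. Here $R\in SO(3)$ maps the IMU frame to the global frame, $x$ is the position, $b_g$ and $b_a$ are the biases, and the $P_i$ are the features. As in [2], the camera is calibrated, its frame is the IMU frame, and
\begin{equation}
\dot R=R\,[(\omega_m-b_g)\times],\qquad \ddot x=g+R(a_m-b_a),\qquad \dot b_g=\dot b_a=\dot P_i=0 .
\end{equation}
The inputs $\omega_m,a_m$ are continuous on an open time interval. Throughout this interval $x\ne P_i$, and every feature is observed. VINS measures the bearings $R^T(P_i-x)/|P_i-x|$, which are equivalent to image coordinates for features in front of the camera. LINS measures $R^T(P_i-x)$.

A \emph{twin} of a trajectory is a solution $(\tilde R,\tilde b_g,\dot y,\tilde b_a,y\,|\,Q_1,\dots,Q_N)$ with the same inputs and measurements. We allow separate rigid changes of coordinates in the two worlds. The second world then has its own gravity vector $\tilde g$, with $|\tilde g|=|g|$. Put $S=\tilde RR^T$, $\beta=b_g-\tilde b_g$ and $\alpha=b_a-\tilde b_a$. The twins in VINS are exactly the solutions of
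\begin{align}
&Q_i-y=\lambda_i\,S(P_i-x),\qquad \lambda_i(t)>0, \label{vis}\\
&\dot S=S[w\times],\qquad w=R\beta, \label{gyr}\\
&d:=S^T(\ddot y-\tilde g)-(\ddot x-g)=R\alpha . \label{acc}
\end{align}
In LINS we also have $\lambda_i=1$. Note that $|w|$, $|d|$ and $w\cdot d$ are constant.

A twin is \emph{trivial} if $\beta=0$, all $\lambda_i=1$ and $S^T\tilde g=g$. Such a twin comes from a translation and a rotation about gravity. A trajectory is \emph{globally observable} if all its twins are trivial.

For VINS we assume one of the following.
\begin{itemize}
\item[(A)] There are six features of which no four are coplanar.
\item[(B)] There are six features in one plane that lie on no conic (line pairs count as conics), and $x(t)$ is never in that plane.
\end{itemize}
In either case the vectors $P_i-x(t)$ span $\RR^3$. Nothing is assumed about the other features or about the $Q_i$.

We write vectors as $p=(p_h,p_3)\in\CC\times\RR$, and put $P_i=(u_i,z_i)$ and $Q_i=(\tilde u_i,\tilde z_i)$. The third axis need not be vertical. The rotation by $\varphi$ about it is $\mathrm{Rot}(\varphi)$.

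A twin is \emph{axial} on an interval if $w$ is a nonzero constant there. We then choose coordinates with
\[
S^T=\mathrm{Rot}(\varphi),\qquad \varphi=kt+\varphi_0,\qquad w=-ke_3,\qquad \sigma:=e^{\ii\varphi}.
\]
An axial twin is \emph{circular} if $x_h$ and $\sigma y_h$ are polynomials of degree at most one in $\sigma$.

\section{OBSERVABILITY OF VINS}

We begin with twins that have the correct gyroscope bias. Then $S$ is constant, and we take $S=I$.

\head{Theorem 3.1} Assume (A) or (B). Up to translation, the twins with $\beta=0$ are given by $\rho>0$, $\tilde g$ and $\alpha$ such that
\begin{equation}\label{sim}
(\rho-1)\ddot x+g-\tilde g=R\alpha,\qquad |\tilde g|=|g| .
\end{equation}
They have $y=\rho x$ and $Q_i=\rho P_i$, with one exception: if the direction of $P_i-x(t)$ is constant, then $Q_i$ may slide in that direction as long as $\lambda_i>0$.

\pf If $x$ is constant, two non-parallel bearings show that $y$ is constant, and the claim follows from (\ref{acc}). Otherwise choose $s,t$ with $x(s)\ne x(t)$, and let $L$ be the line through these points. By (\ref{vis}),
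\[
y(t)-y(s)=(\lambda_i(s)-\lambda_i(t))(P_i-x(s))+\lambda_i(t)(x(t)-x(s)).
\]
The features off $L$ span at least two different planes with $L$. Hence $y(t)-y(s)=\rho(x(t)-x(s))$ for some $\rho$, and $\lambda_i(s)=\lambda_i(t)=\rho$ for these features. After a translation they satisfy $Q_i=\rho P_i$. They are not collinear, and at every time $y-\rho x$ is parallel to each of their vectors $P_i-x$. So $y=\rho x$. For any feature, (\ref{vis}) now says that $Q_i-\rho P_i$ is always parallel to $P_i-x$. Equation (\ref{acc}) becomes (\ref{sim}). The converse is immediate.\epf

In the next three lemmas $\beta\neq0$.

\head{Lemma 3.1} The following hold on any interval.
\begin{itemize}
\item[(a)] If $S^Tn$ is constant for a fixed $n\ne0$, the twin is axial. This cannot happen for two independent vectors $n$.
\item[(b)] If the twin is axial and $y_3-x_3$ is a rational function of $\sigma$, then $y_3-x_3$ is constant.
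\item[(c)] If three non-collinear features have constant $\lambda_i$, the twin is circular.
\end{itemize}

\pf (a) The derivative of $S^Tn$ is $-w\times S^Tn$, and $w$ is continuous with constant nonzero length.

(b) Since $w\cdot d$ is constant, so is $\ddot y_3-\ddot x_3$. A polynomial in $t$ that is rational in $e^{\ii kt}$ is periodic, hence constant.

(c) Let $\xi\neq0$ be supported on the three features, with $\sum\xi_i=\sum\xi_i\lambda_i=0$. Then
\begin{equation}\label{xi}
S^T\sum\xi_iQ_i=\sum\xi_i\lambda_iP_i\ne0 .
\end{equation}
By (a) the twin is axial, and such $\xi$ form a one-dimensional space. So two of the constants differ, say $\lambda_1\ne\lambda_2$. The claim follows from
\[
(\lambda_1-\lambda_2)x=\lambda_1P_1-\lambda_2P_2-S^T(Q_1-Q_2),\qquad S^Ty=S^TQ_1-\lambda_1(P_1-x).
\]
\epf

The next lemma is the main step. It is proved in Section 5.

\head{Lemma 3.2} Assume (A) or (B). Every time interval contains a subinterval on which the twin is circular. Under (A), if the six $Q_i$ are an affine image of the six $P_i$, the twin is circular on the whole interval.

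\head{Lemma 3.3} Assume (A) or (B), and let the twin be circular. Then there are coordinates and constants $a,b>0$, $h\in\RR$ such that
\begin{equation}\label{path}
S^T=\mathrm{Rot}(\varphi),\qquad x=\left(ae^{\ii\varphi},\,h\tan\tfrac\varphi2\right),\qquad y=\left(-be^{-\ii\varphi},\,h\tan\tfrac\varphi2\right),
\end{equation}
and one of the following holds.
\begin{itemize}
\item[(O)] \emph{Orbit.} Here $h=0$, so that $x_3=y_3=0$. Each feature is of one of the two forms
\[
P=(u,z),\ \ Q=\left(-\frac{ab}u,\frac{bz}u\right)\ \ (u>0);\qquad\quad P=(ae^{\ii\theta},0),\ \ Q=(-be^{\ii\theta},0).
\]
\item[(H)] \emph{Horopter.} Here $h\ne0$ and $b=a$. Each feature is of one of the two forms
\[
P=(a,z),\ \ Q=(-a,z);\qquad\quad P=\left(ae^{\ii\theta},\,h\tan\tfrac\theta2\right),\ \ Q=-P .
\]
\end{itemize}
In both cases the features of the second form satisfy $\cos\theta>\cos\varphi(t)$ for all $t$. Conversely, all such data satisfy (\ref{vis}).

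\pf Translate the two worlds so that $x_h=a\sigma$ and $\sigma y_h=-b$, with $a,b\in\CC$. For any feature, (\ref{vis}) reads
\begin{equation}\label{split}
\sigma\tilde u+b=\lambda(u-a\sigma),\qquad \tilde z-y_3=\lambda(z-x_3).
\end{equation}
Thus $(\sigma\tilde u+b)(\bar u-\bar a\bar\sigma)$ is real for all $\sigma$ on an arc. Comparing coefficients gives
\[
\tilde u\bar u=-a\bar b,\qquad \im(b\bar u-\bar a\tilde u)=0 .
\]
If $b=0$, a feature with $u\neq0$ has $\tilde u=0$. Then $u=a\sigma$ for all $t$, which is impossible. So we can rotate the first world to make $b>0$. If $a=0$, all $u$ are real and the camera is coplanar with the scene. So we can rotate the second world to make $a>0$.

Now $u\ne0$, $\tilde u=-ab/\bar u$, and $(|u|^2-a^2)\im u=0$. If $u$ is real, then $\lambda=b/u$, so $u>0$. Otherwise $u=ae^{\ii\theta}$ and
\begin{equation}\label{lam}
\lambda=\frac ba\,\frac{\tau+s}{\tau-s},\qquad \tau=\tan\frac\varphi2,\quad s=\tan\frac\theta2\ne0,\infty .
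\end{equation}
This is positive exactly when $\cos\theta>\cos\varphi$.

The $\lambda_i$ are not all the same function. Otherwise $S^T(Q_i-Q_j)=\lambda(P_i-P_j)$, the lengths force $\lambda$ to be constant, and Lemma 3.1(a) is violated. So the second equation in (\ref{split}), for two suitable features, shows that $x_3$ and $y_3$ are rational in $\sigma$. By Lemma 3.1(b) we may translate so that $y_3=x_3$. Then
\begin{equation}\label{x3}
x_3=z+\frac{z-\tilde z}{\lambda-1}\qquad\text{for every feature with }\lambda\not\equiv1 .
\end{equation}
If $x_3$ is constant, translate it to $0$. Features with non-real $u$ then have $z=\tilde z=0$, and we obtain (O).

Suppose that $x_3$ is not constant. Features with real $u$ must have $\lambda=1$, so $u=b$ and $\tilde z=z$. The scene is not contained in two parallel lines, so the other features take at least two values of $s$. By (\ref{x3}), $x_3$ is a M\"obius function of $\tau$, and at its pole all the functions (\ref{lam}) equal $1$. Two of them with different $s$ agree only at $\tau=0$ and $\tau=\infty$, where their values are $-b/a$ and $b/a$. Hence $b=a$, and (\ref{x3}) becomes
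\[
x_3=\frac{z+\tilde z}2+\frac{z-\tilde z}{2s}\,\tau .
\]
After a translation, $x_3=h\tau$ and $z=-\tilde z=hs$. This is (H). The converse follows by substitution in (\ref{split}).\epf

\head{Theorem 3.2} Assume (A) or (B). The twins with $\beta\ne0$ are exactly the following. On the whole time interval they have the form (O) or (H) of Lemma 3.3, with $\varphi=kt+\varphi_0$ and $k\ne0$. The attitude is $R(t)=\mathrm{Rot}(\psi(t))R_0$ with $R_0$ constant. The gravity vectors satisfy $|\tilde g|=|g|$, and one of the following holds:
\begin{itemize}
\item[(i)] $\tilde g_h=k^2a$, and $\psi$ is constant;
\item[(ii)] $g_h=-k^2b$, and $\psi-kt$ is constant;
\item[(iii)] $\tilde g_h=k^2a$ and $g_h=-k^2b$, and $\psi$ is any $C^1$ function.
\end{itemize}

\pf By Lemma 3.2, the intervals on which the twin is circular cover a dense set of times. On each of them Lemma 3.3 gives two \emph{axes}, the lines $u=0$ and $\tilde u=0$. By (\ref{path}) these are
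\begin{equation}\label{axes}
x-\frac{w\times\dot x}{|\beta|^2}+\RR w\qquad\text{and}\qquad y+\frac{Sw\times\dot y}{|\beta|^2}+\RR\, Sw .
\end{equation}
We claim that the six pairs $(P_i,Q_i)$ allow only finitely many axes.

Consider (O). If three of the six features are on the circle, the axes are those of the circumcircles of these three $P_i$ and of their $Q_i$. Otherwise four features lie in the plane $\im u=0$. Then we are in case (B), these four are not collinear, and all six lie in that plane. They determine the projective map $(u,z)\mapsto(-ab/u,bz/u)$. The axes are the lines that this map and its inverse send to infinity.

Consider (H). The horopter is a twisted cubic, so a plane meets the scene in at most four points or within two lines. Hence we are in case (A). If $Q$ is an affine image of $P$, Lemma 3.2 gives the claim. Otherwise, since $\tilde u=-u$, the functions on the six features that are affine in both $P$ and $Q$ are spanned by $1,\re u,\im u$. This fixes the directions of both axes. The circles through the $u_i$ and through the $\tilde u_i$ then fix their positions.

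The lines (\ref{axes}) are continuous in $t$ and take finitely many values on a dense set. So they are constant. Thus $w$ is constant, $\dot x_h=\ii kx_h$ and $\dot y_h=-\ii ky_h$, and Lemma 3.3 applies on the whole interval.

It remains to impose (\ref{gyr}) and (\ref{acc}). The first says that $R^Te_3$ is constant, that is, $R=\mathrm{Rot}(\psi)R_0$. From (\ref{path}),
\begin{equation}\label{dform}
d=\left((g_h+k^2b)+(k^2a-\tilde g_h)\sigma,\ \ g_3-\tilde g_3\right).
\end{equation}
So (\ref{acc}) says that $e^{-\ii\psi}d_h$ is constant. In particular $|d_h|$ is constant, which forces one of the two coefficients in $d_h$ to vanish. This gives (i)--(iii), and each of these is sufficient.\epf

For example, let the features cover a vertical wall. Let the camera move slowly, without turning, on a horizontal circular arc whose axis lies in the wall, to one side of the features. The data are also explained exactly by a projectively distorted wall and a rotating camera. By (\ref{dform}) we can have $|\beta|=|k|$ and $|\alpha|=O(k^2)$, so the two sets of biases can be arbitrarily close.

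\head{Theorem 3.3} Assume (A) or (B). A VINS trajectory is globally observable if and only if none of the following holds on the whole time interval.
\begin{itemize}
\item[(D1)] For some feature, the direction of $P_i-x(t)$ is constant.
\item[(D2)] $R(t)^Te$ is constant for some unit vector $e$ with $e\cdot g\ne0$.
\item[(D3)] $\ddot x=c+R(t)c'$ for constant vectors $c,c'$, where $c=0$ or $0\ne 2g\cdot c<|c|^2$.
\item[(D4)] The motion and the scene are as in Theorem 3.2.
\end{itemize}

\pf A twin with $\beta\ne0$ exists exactly in case (D4). For $\beta=0$ we use Theorem 3.1. If $\rho=1$ and $\tilde g=g$, a nontrivial twin exists exactly in case (D1).

If $\rho=1$ and $\tilde g\ne g$, then (\ref{sim}) says that $R\alpha=g-\tilde g=se$ for a unit vector $e$ and some $s\neq0$. The condition $|\tilde g|=|g|$ means $s=2g\cdot e$. This is (D2).

If $\rho\ne1$, then (\ref{sim}) says that $\ddot x=c+Rc'$ with $\tilde g=g+(\rho-1)c$. The condition $|\tilde g|=|g|$ means $c=0$ or $\rho=1-2g\cdot c/|c|^2$. With $0<\rho\neq1$, this is (D3).\epf

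Cases (D1)--(D3) contain pure rotation, pure translation and constant local acceleration. They do not contain (D4): take (iii) with $g=(-k^2b,0)$, $a\le b$ and a generic $\psi$.

\head{Corollary 3.1} There is a proper algebraic subset of $(\RR^3)^6$ such that, if six of the features form a sextuple outside it, the gyroscope bias is determined along every motion. In contrast, every scene in a nonempty open subset of $(\RR^3)^5$ has a motion along which the gyroscope bias is not determined.

\pf Generic sextuples satisfy (A). Among those that do, the ones of type (O) have three features in the half-plane and three on the circle, so they form a semialgebraic set of dimension at most $7+6+3=16$. The ones of type (H) form a set of dimension at most $8+6=14$. Both numbers are less than $18$.

Now take five features with no four coplanar. Suppose that $P_1,P_2,P_3$ lie strictly on one side of the perpendicular bisector plane of $P_4P_5$, and that their own plane meets the bisector in a line. These conditions are open and can be satisfied. Take that line as the axis. Then $P_1,P_2,P_3$ lie in a half-plane bounded by it, and $P_4,P_5$ lie on one circle about it. So (O) and (i) give a twin for $\varphi$ near $\pi$ and $k^2a\le|g|$. All five features are in front of a camera that looks along the first coordinate axis.\epf

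\section{OBSERVABILITY OF LINS}

With ranges available, the argument is short.

\head{Theorem 4.1} If three features are not collinear, every LINS twin has $\beta=0$, and a trajectory is globally observable if and only if (D2) fails. Every scene with at most two features has a motion with a twin for which $\beta\ne0$.

\pf Since $\lambda_i=1$, we have $Q_i-Q_j=S(P_i-P_j)$. Three non-collinear features therefore make $S$ constant. In suitable coordinates $S=I$, $Q_i=P_i$ and $y=x$. Equation (\ref{acc}) becomes $g-\tilde g=R\alpha$, which was solved in the proof of Theorem 3.3.

For two features, take the third axis through them. Put $Q_i=P_i$, $S^T=\mathrm{Rot}(kt)$, $x=(ae^{\ii kt},0)$ and $y=(a,0)$. Choose $\tilde g_h=k^2a\le|g|$ and a constant $R$. Then $d$ is constant, and (\ref{vis})--(\ref{acc}) hold with $\lambda_i=1$.\epf

\section{PROOF OF LEMMA 3.2}

Here $\beta\neq0$, and only the six features of (A) or (B) are used. We regard vectors in $\RR^6$ and $\CC^6$ as functions on these features and multiply them pointwise. Let $\cA$ be the span of $1$ and the coordinates of $P$. Let $\tilde\cA$ be the same space for $Q$.

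\head{Lemma 5.1} Lemma 3.2 holds under (B).

\pf Here $\dim\cA=3$, and the coordinates of $P-x$ span $\cA$. By (\ref{vis}), $\lambda(t)\cA\subset\tilde\cA$. Fix $t_0$ and put $\nu=\lambda(t)/\lambda(t_0)$. Since $\dim\tilde\cA\le4$, there are independent $F_1,F_2\in\cA$ with $G_j=\nu F_j\in\cA$. The quadratic polynomial $F_1G_2-F_2G_1$ vanishes at the six features, hence identically. So $G_j=c(t)F_j$ for a scalar $c(t)$, and $\nu_i=c(t)$ for all features but at most one.

Finitely many closed sets that cover an interval cannot all have empty interior. So on a subinterval the same five features satisfy $\lambda_i(t)=c(t)\lambda_i(t_0)$. Three of them are not collinear. Taking lengths in (\ref{xi}) shows that $c(t)$ is constant, and Lemma 3.1(c) applies.\epf

From now on assume (A), so that $\dim\cA=4$. Let $\cC$ and $\tilde\cC$ be the annihilators of $\cA$ and $\tilde\cA$ in $\RR^6$. Then $\dim\cC=2$, and a nonzero $c\in\cC$ has at most one zero entry. For a given $c$ we write $\av F=\sum c_iF_i$.

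\head{Lemma 5.2} The $Q_i$ are not coplanar.

\pf Suppose that $\tilde z=0$. The vectors $Q_i-y$ span $\RR^3$, so $y_3\ne0$ and the $Q_i$ are not collinear. Put $\mu=1/\lambda$. By (\ref{vis}), $\mu(t)$ lies in the linear space
\[
\mathcal M=\{\mu:\ \mu\tilde\cA\subset\cA\}\subset\cA .
\]
Choose five features whose $Q_i$ are not collinear, and a nonzero $c\in\cC$ supported on them. The conditions $\av{\mu F}=0$ for $F\in\tilde\cA$ are three independent conditions on five values of $\mu$. These values determine $\mu\in\cA$. So $\dim\mathcal M\le2$.

For $\mu\in\mathcal M$ let $U\in\RR^3$ and $Z\in\CC^3$ be the gradients of $\mu$ and $\mu\tilde u$, viewed as affine functions of $P$. They are linear in $\mu$. Along the motion, (\ref{vis}) gives $S^Te_3=-y_3U$ and $S^T(e_1+\ii e_2)=Z-y_hU$. Hence
\[
Z\times U=-\frac{\ii}{y_3}\,S^T(e_1+\ii e_2)\ne0 .
\]
If the direction of $\mu(t)$ were constant, $S$ would be constant. So this direction varies, $\dim\mathcal M=2$, and the binary form $(Z\times U)\cdot(Z\times U)$ vanishes on all of $\mathcal M$. Here and below, the dot product is bilinear.

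Suppose that $\mu\mapsto U$ is injective. In suitable coordinates $U=(s_1,s_2,0)$, and then
\[
Z_3^2(s_1^2+s_2^2)=-(Z_1s_2-Z_2s_1)^2 .
\]
Since $s_1^2+s_2^2$ is not the square of a rational function, this forces $Z\times U\equiv0$, a contradiction. So $U$ has a fixed direction, $S^Te_3$ is constant, and the twin is axial.

In axial coordinates $\mu=(x_3-z)/y_3$, so $x_3$ is not constant. Also $(x_3-z)(\tilde u-y_h)=\bar\sigma y_3(u-x_h)$. Modulo $\mathrm{span}_\CC(1,z)$, this reads
\[
x_3\tilde u-z\tilde u\equiv\bar\sigma y_3u .
\]
Two values of $x_3$ give $\tilde u\equiv mu$ and $z\tilde u\equiv m'u$ for constants $m,m'$. Here $m\ne0$ because the $Q_i$ are not collinear. Rotate the second world so that $m>0$, and write $m'/m=p+\ii q$. Then $m(x_3-p-\ii q)=e^{-\ii\varphi}y_3$. It follows that $y_3=mq/\sin\varphi$, so $q\ne0$, and
\[
y_3-x_3=q\,\frac{m-\cos\varphi}{\sin\varphi}-p .
\]
This contradicts Lemma 3.1(b).\epf

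\head{Lemma 5.3} If $\tilde\cA=\cA$, the twin is circular on the whole interval.

\pf Choose coordinates with $Q_i=AP_i$ and $S(t_0)=I$. The matrix $A$ is invertible. For $c\in\cC$ put $\Gamma_c=\sum c_iP_iP_i^T$. By (\ref{vis}),
\begin{equation}\label{symm}
S^TA\Gamma_c=\sum c_i\,S^T(Q_i-y)(P_i-x)^T=\sum c_i\lambda_i(P_i-x)(P_i-x)^T ,
\end{equation}
which is a symmetric matrix.

If $\Gamma_cn=0$, then $(n\cdot P)\,c\in\cC$. Multiplication by $c\ne0$ is injective on $\cA$, and $\dim\cC=2$. Hence $\dim\ker\Gamma_c\le1$. If $c_6=0$, then $(n\cdot P)\,c$ must be a multiple of $c$, so $\Gamma_c$ is invertible.

Take a basis $c,c'$ of $\cC$ with $c_6=0$, and put $T=\Gamma_{c'}\Gamma_c^{-1}$. Since $T-\nu I=\Gamma_{c'-\nu c}\Gamma_c^{-1}$, the real eigenspaces of $T$ are lines. Its non-real eigenvalues are simple. So every matrix that commutes with $T$ is a polynomial in $T$.

By (\ref{symm}), $M=S^TA$ satisfies $M\Gamma=\Gamma M^T$ for $\Gamma=\Gamma_c$ and $\Gamma=\Gamma_{c'}$. So $M$ commutes with $T$. Therefore $A$, $S(t)$ and $[w\times]$ are all polynomials in $T$. In particular $w(t)$ is an eigenvector of $T$. There are at most three eigenlines, so $w$ is constant.

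Since $A$ commutes with $[w\times]$, we can choose axial coordinates with $\tilde u=\rho u$, $\tilde z=\kappa z$ and $\rho>0$. Eliminating $\lambda$ from (\ref{vis}) gives
\begin{equation}\label{cross}
(\sigma\tilde u-\sigma y_h)(z-x_3)=(u-x_h)(\tilde z-y_3).
\end{equation}
So $uz\in\mathrm{span}_\CC(1,u,z)$. After matching translations of the two worlds, $u(z-\ii h)=c_0$ with $h\in\RR$ and $c_0\in\CC$. If $h=0$, the six features lie in a plane or in the union of a plane and a line, contrary to (A). So $h\ne0$.

Put $m=\rho\sigma-\kappa$, and compare the coefficients of $u$, $z$ and $1$ in (\ref{cross}):
\[
y_3-\rho\sigma x_3=-\ii hm,\qquad \sigma y_h=\kappa x_h,\qquad x_h(\kappa x_3-y_3)=-c_0m .
\]
Since $x_3$ and $y_3$ are real, the first equation gives
\[
x_3=h\,\frac{\rho\cos\varphi-\kappa}{\rho\sin\varphi},\qquad y_3-x_3=h\,\frac{\rho^2+\kappa-\rho(1+\kappa)\cos\varphi}{\rho\sin\varphi}.
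\]
By Lemma 3.1(b), $\kappa=-1$ and $\rho=1$. Then $x_3=y_3=\ii h(\sigma+1)/(\sigma-1)$, and $x_h=-\sigma y_h=c_0(\sigma-1)/(2\ii h)$.\epf

It remains to treat the case in which $\tilde\cA\ne\cA$ and both have dimension four. Denote
\[
f_i=\lambda_i\,(P_i-x)\cdot(P_i-x),\qquad f_{ij}=f_i-f_j,\qquad p_{ij}=|P_i-P_j|,\qquad q_{ij}=|Q_i-Q_j| .
\]
Squaring $S^T(Q_i-Q_j)=\lambda_i(P_i-x)-\lambda_j(P_j-x)$ gives
\begin{equation}\label{key}
f_{ij}(\lambda_i-\lambda_j)+p_{ij}^2\lambda_i\lambda_j=q_{ij}^2 .
\end{equation}

\head{Lemma 5.4} Let $\tilde\cA\ne\cA$. If all $f_{ij}$ are constant on an interval, the twin is circular on a subinterval.

\pf Shrink the interval so that each $\lambda_i$ is either constant or strictly monotone. Let $K$ be the set of indices of the second kind. If $|K|\le3$, Lemma 3.1(c) applies. Suppose that $|K|\ge4$. We show that $Q$ is then similar to $P$, which contradicts $\tilde\cA\ne\cA$.

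For distinct $i,j\in K$, equation (\ref{key}) says that $\lambda_i$ is the image of $\lambda_j$ under the M\"obius map with matrix
\[
M_{ij}=\begin{bmatrix}f_{ij}&q_{ij}^2\\ p_{ij}^2&f_{ij}\end{bmatrix}.
\]
This matrix is invertible because both functions are strictly monotone. The product $M_{ij}M_{jl}$ is proportional to $M_{il}$, so its diagonal entries agree: $q_{ij}^2p_{jl}^2=p_{ij}^2q_{jl}^2$. Thus $q_{ij}=\kappa p_{ij}$ on $K$. Here $\kappa>0$, since the bearings of these features are not all parallel. Each $M_{ij}$ fixes $\kappa$ and $-\kappa$. If $|K|=6$, we are done.

Let $|K|=4$ or $5$, and take one $\lambda_i$ with $i\in K$ as a parameter $s$. For $i\in K$ the function $\mu_i=1/\lambda_i$ has a single simple pole $s_i\in\RR\mathbb P^1$. These poles are distinct by (\ref{key}). For every nonzero $c\in\cC$, equation (\ref{vis}) gives
\[
y=\frac{\sum c_i\mu_iQ_i}{\sum c_i\mu_i}.
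\]
The denominator has poles, so it is not identically zero. Hence $y$ is a real rational function of $s$. Choosing $c_i\ne0$ shows that $y(s_i)=Q_i$ for each $i\in K$. These points are not coplanar, so $y$ has degree at least three.

The degree is also at most three. If $|K|=4$, choose $c$ to vanish at one index of $K$. If $|K|=5$, choose $c$ supported on $K$. In the latter case $\sum c_iQ_i=0$, so the numerator and the denominator both vanish at $s=\pm\kappa$, and the degree is at most $5-2$.

A real binary cubic has a real zero. So $|y|\to\infty$ at some real value of $s$. Take $j\notin K$. The relations $|Q_i-y|^2=\lambda_i(f_j+f_{ij})$ extend to all $s$ as identities of rational functions. They show that $f_j\to\infty$, and that $\lambda_i\to\lambda_j$ for all $i$. Then (\ref{key}) gives $q_{il}=\lambda_jp_{il}$ for all $i,l$.\epf

\head{Lemma 5.5} Let $\tilde\cA\ne\cA$. Suppose that an interval has no subinterval on which all $f_{ij}$ are constant. Then the twin is circular on a subinterval.

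\pf Take $P_1=Q_1=0$. Then (\ref{vis}) is equivalent to
\begin{equation}\label{rel}
y=\lambda_1Sx,\qquad S^TQ_i=\lambda_iP_i-(\lambda_i-\lambda_1)x .
\end{equation}
Let $V$ be the algebraic set of all complex solutions $(S,x,y,\lambda)$, with $S\in SO(3,\CC)$ and all $\lambda_i\ne0$. The motion is a path in $V$. Choose a subinterval for which the Zariski closure $W$ of this path is minimal. Then every smaller subinterval has the same closure, and $W$ is irreducible. Some $f_{ij}$ is not constant on $W$.

Let $X\subset W$ be any irreducible curve on which this $f_{ij}$ is not constant. Then $f_{ij}$ has a pole on the compact Riemann surface of $X$. In Steps 1 and 2, limits are taken at this pole.

\step{Step 1. All $\lambda_i$ have one limit $\lambda_0\ne0,\infty$.}
If $\lambda_i$ and $\lambda_j$ have different limits in $\CC\cup\{\infty\}$, then $f_{ij}$ is bounded by (\ref{key}). If the six limits were not all equal, $f_{ij}=f_{il}+f_{lj}$ would make all the differences bounded. So there is a common limit.

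The Smith normal form of $S^T$ in a local coordinate $\tau$ is $\mathrm{diag}(\tau^n,1,\tau^{-n})$ with $n\geq0$, because $S^T$ and its inverse are transposes of each other. So there is a holomorphic $2\times3$ matrix $E$, of rank two at the pole, such that $ES^T$ is bounded. With $\mu=1/\lambda$, we have
\[
EP_i=\mu_iES^TQ_i-(\mu_i-\mu_1)ES^Ty .
\]
If all $\mu_i\to0$, the limit of the $2\times6$ matrix $(EP_i)$ is a limit of matrices of rank at most one. But it has rank two, since the $P_i$ span $\RR^3$. So $\lambda_0\ne\infty$. Exchanging the worlds and using Lemma 5.2 gives $\lambda_0\ne0$.

\step{Step 2. The limit is real.}
The coordinates of $P-x$ span the hyperplane of $\cA\otimes\CC$ that annihilates the point $(1:x)\in\mathbb P^3$. Multiplication by $\lambda$ maps it onto the hyperplane of $\tilde\cA\otimes\CC$ that annihilates $(1:y)$. By Step 1 the two hyperplanes have the same limit. Since $\cA\ne\tilde\cA$, this limit is $(\cA\cap\tilde\cA)\otimes\CC$. It is defined over $\RR$ and contains $1$. So $x$ and $y$ tend to real points at infinity, which depend only on $\cA\cap\tilde\cA$.

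We can therefore write $x=\nu\hat x$, where $\hat x\cdot\hat x=1$ and $\hat x$ tends to a real unit vector. The vector $\hat y=S\hat x$ is parallel to $y$, so it also tends to a real unit vector. By (\ref{rel}),
\[
(\lambda_i-\lambda_1)\nu=\lambda_i\,\hat x\cdot P_i-\hat y\cdot Q_i
\]
is bounded. Hence each $S^TQ_i$ is bounded, and $S$ has a limit $S_0$.

Take the limits of $\hat x$ and $\hat y$ as the third axes. By (\ref{rel}), the restriction of $\lambda_0S_0$ to $e_3^\perp$ maps the first two coordinates of each $P_i$ to those of $Q_i$. So it is a real matrix, determined by the two scenes. It is also $\lambda_0$ times an element of $SO(2,\CC)$. Thus $\lambda_0^2$ is a sum of two real squares, and $\lambda_0$ and $S_0$ are real. In particular, at most two limits $(S_0,\lambda_0)$ are possible, whatever the choice of $X$.

Rotate the second world so that $S_0=I$. Then $\tilde u=\lambda_0u$, and the functions $1,\re u,\im u,z,\tilde z$ are independent. Put $\ell=\tilde z-\lambda_0z$.

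\step{Step 3. $W$ is a curve with a smooth real branch through the pole.}
Use the coordinates $\varepsilon=1/x_3$ and $\xi=x_h/x_3$, which tend to zero. By (\ref{rel}), $G_i=S^TQ_i-\lambda_1P_i$ is parallel to $P_i-x$, so
\begin{equation}\label{loc}
(G_i)_h\,(1-\varepsilon z_i)=(G_i)_3\,(\xi-\varepsilon u_i).
\end{equation}
We read this as two real polynomial equations for each $i$, and extend them to complex points. Their linearization at $(S,\lambda_1,\xi,\varepsilon)=(I,\lambda_0,0,0)$, with $S^T=I+[\theta\times]$, is
\begin{equation}\label{lin}
(\ii\lambda_0\theta_3-\delta\lambda)\,u-\ii\theta_h\tilde z-\delta\xi\,\ell+\delta\varepsilon\,\ell u=0 .
\end{equation}
The functions $u,\tilde z,\ell$ are independent over $\CC$. So $\delta\varepsilon=0$ forces $\theta$, $\delta\lambda$ and $\delta\xi$ to vanish. By the implicit function theorem, all nearby complex solutions lie on one analytic curve, parametrized by $\varepsilon$ and real for real $\varepsilon$. The branch of $X$ fills this curve.

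So there are at most two choices of $X$. If $\dim W\ge2$, there would be infinitely many. Hence $W=X$.

We also have $dS/d\varepsilon\ne0$ at $\varepsilon=0$. Otherwise (\ref{lin}), with $\theta=0$ and $\delta\varepsilon=1$, gives
\[
(\ell-\delta\lambda)(u-\delta\xi)=\delta\lambda\,\delta\xi,\qquad \delta\lambda\in\RR .
\]
If the right side is not zero, the $u_i$ are collinear, contrary to (A). If it is zero, then $S=I$, $x=(\delta\xi,1/\varepsilon)$, $y=\lambda_0x+\delta\lambda\,e_3$ is a curve of solutions through the same limit. By uniqueness $S$ is constant on $W$, contrary to $\beta\ne0$.

\step{Step 4. The inertial equations at the pole.}
Let $m=-\frac12\mathrm{tr}\,\big[(S^T\,dS/d\varepsilon)^2\big]$. This is a rational function on $W$. Along the motion, away from finitely many points of $W$, equation (\ref{gyr}) gives $m\dot\varepsilon^2=|\beta|^2$. Hence
\[
\frac{d^2}{dt^2}=\frac{|\beta|^2}{m}\,\frac{d^2}{d\varepsilon^2}-\frac{|\beta|^2}{2m^2}\,\frac{dm}{d\varepsilon}\,\frac{d}{d\varepsilon}.
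\]
So the vector $d$ in (\ref{acc}) extends to a rational function on $W$, and $d\cdot d=|\alpha|^2$ holds on all of $W$. On the real branch of Step 3 this vector is real, and therefore bounded.

On that branch $m(0)>0$. So $t=|\beta|^{-1}\int_0^\varepsilon\sqrt m\,d\varepsilon$ is an analytic coordinate there, and the operator above is again $d^2/dt^2$. We use this $t$ until the end of Step 5. For some $r\ne0$ and $w_0\neq0$,
\[
S=I+t[w_0\times]+O(t^2),\qquad x=\frac{r}{t}e_3+\text{analytic},\qquad y=\frac{\lambda_0r}{t}e_3+\text{analytic}.
\]
Consequently
\[
Sd=\frac{2r(\lambda_0-1)}{t^3}\,e_3-\frac{2r}{t^2}\,w_0\times e_3+O(1/t).
\]
Since this is bounded, $\lambda_0=1$ and $w_0$ is parallel to $e_3$. In particular $\tilde u=u$.

\step{Step 5. $Se_3=e_3$ on $W$.}
On the real branch, write $S$ in Cayley--Klein parameters $\zeta,\eta$, with $|\zeta|^2+|\eta|^2=1$:
\[
S(u,z)=\left(\zeta^2u-\eta^2\bar u+2\zeta\eta z,\ \ (|\zeta|^2-|\eta|^2)z-2\re(\zeta\bar\eta u)\right).
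\]
By Step 4, $\zeta=1+\ii\kappa t+O(t^2)$ with real $\kappa\ne0$, and $\eta=O(t^2)$. We must show that $\eta\equiv0$.

For $c\in\cC$, summing $c_i(Q_i-y)\times S(P_i-x)=0$ gives
\begin{equation}\label{mom}
\av{Q\times SP}=\av Q\times Sx .
\end{equation}
Since $\tilde u=u$, the vector $\av Q$ is parallel to $e_3$. So the third component of (\ref{mom}) is
\begin{equation}\label{third}
\im\left[\zeta^2\av{|u|^2}-\eta^2\av{\bar u^2}+2\zeta\eta\av{\bar uz}\right]=0 .
\end{equation}
Exchanging the worlds, the same equation holds for $c\in\tilde\cC$, with $(\bar\zeta,-\eta,\tilde z)$ in place of $(\zeta,\eta,z)$. The terms of order $t$ show that $\av{|u|^2}=0$ for all $c\in\cC+\tilde\cC$.

Let $c$ span the line $\cC\cap\tilde\cC$. Then $\av Q=0$, and the other components of (\ref{mom}) give $\zeta^2\av{u\tilde z}-\av{uz}=O(t^2)$. So $\av{uz}=\av{u\tilde z}=0$. If also $\av{u^2}=0$, the vector $uc$ would annihilate $1,u,\bar u,z,\tilde z$. It would then be a multiple of $c$, and five features would be collinear. So $\av{u^2}\ne0$. Equation (\ref{third}) now says that $\eta^2\av{\bar u^2}$ is real. By analyticity, $\eta=e^{\ii\gamma}n(t)$ with $\gamma$ constant and $n$ real.

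Suppose that $n\not\equiv0$. For any $c\in\cC$, divide (\ref{third}) by $n$. The terms of order $1$ and $t$ give $\av{\bar uz}=0$. What remains gives $\av{\im(e^{2\ii\gamma}\bar u^2)}=0$. This last equation holds for $c\in\tilde\cC$ by the same argument. Therefore
\[
|u|^2,\ \ \im(e^{2\ii\gamma}\bar u^2)\ \in\ \cA\cap\tilde\cA=\mathrm{span}(1,\re u,\im u).
\]
So the $u_i$ lie on a circle and on a rectangular hyperbola, possibly a line pair. They take at most four values. Then three features are collinear, or four lie on two parallel lines. Both contradict (A). Hence $\eta\equiv0$.

\step{Step 6. Conclusion.}
Return to the actual motion. By Step 5 the twin is axial on the subinterval, with $\tilde u=u$. Equation (\ref{cross}) becomes
\[
\sigma\,uz-u\tilde z=(\sigma x_3-y_3)\,u+\sigma y_h\,z-x_h\,\tilde z+(x_hy_3-\sigma y_hx_3).
\]
The left side has degree at most one in $\sigma$, and $u,z,\tilde z,1$ are independent. So $\sigma y_h$ and $x_h$ have degree at most one in $\sigma$.\epf

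Lemma 5.1 settles case (B). In case (A), Lemma 5.2 gives $\dim\tilde\cA=4$. Lemma 5.3 then covers $\tilde\cA=\cA$, and Lemmas 5.4 and 5.5 cover $\tilde\cA\ne\cA$. This proves Lemma 3.2.\epf

\end{document}
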